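\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}

\title{\bf On the least concentrated infinitely divisible distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $Q(X,h)=\sup_xP\{x-h<X\le x\}$, and let $H$ be the piecewise linear interpolation of the harmonic numbers. Firstly, we prove that $Q(X,h)\ge e^{-H(E[X]/h)}$ for every nonnegative infinitely divisible $X$ with finite mean and every $h>0$. The bound is attained for all values of $E[X]$ and $h$, and by a unique distribution when $h\le E[X]$. The range $h>E[X]$ follows from Feige's inequality. Secondly, we show that an infinitely divisible density on $[0,\infty)^d$ with coordinate means $m_1,\dots,m_d$ has supremum at least $e^{-\gamma d}/(m_1\cdots m_d)$, with equality only for products of scaled Dickman densities. Thirdly, for infinitely divisible densities on $\R^d$ with an exponential moment, we give a lower bound for the supremum which is exact for both the normal and the Dickman distribution. As a consequence, the infimum of this supremum over all infinitely divisible densities with identity covariance lies between $0.368^d$ and $(e^{-\gamma}/\sqrt2)^d$. In particular, it is not attained by the normal distribution.
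\end{abstract}

\section{Introduction}

Infinitely divisible distributions are the limit laws of sums of many small independent random variables. This structure forces a degree of concentration that moments alone do not provide. Sun, Hu and Sun \cite{SHS} showed that many familiar infinitely divisible families put at least as much mass within one standard deviation of the mean as the normal distribution does. Let $\I_0$ be the set of nondegenerate infinitely divisible random variables with finite variance. Zhang, Hu and Sun \cite{ZHS} proved that
$$
\inf_{X\in\I_0}P\left\{|X-E[X]|<\varepsilon\sqrt{\Var(X)}\right\}
$$
is positive for $\varepsilon=1$, and they computed the corresponding infima for four discrete families. They also observed that it is zero for $\varepsilon<\sqrt2/2$, since the mean may fall in a gap of the support.

In this paper, we ask how much concentration remains at smaller scales. The last observation shows that the interval must then be allowed to move. We are thus led to L\'evy's concentration function
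$$
Q(X,h):=\sup_{x\in\R}P\{x-h<X\le x\},\qquad h>0.
$$
The same supremum is obtained from open intervals of length $h$, or from intervals $[x,x+h)$. For a random vector $X$, let $M(X)$ be the essential supremum of its density, with $M(X)=\infty$ if there is no density.

Without infinite divisibility, the least concentrated distributions are uniform.

\begin{exa}
Let $U$ be uniform on $(0,1)$ and independent of $X$. Then $M(X+U)=Q(X,1)$. A density bounded by $M$ has variance at least $1/(12M^2)$, and it has mean at least $1/(2M)$ if it is supported on $[0,\infty)$. Hence
\begin{equation}\label{levy}
Q(X,1)\ge\frac1{\sqrt{1+12\Var(X)}},
\end{equation}
and $Q(X,1)\ge1/(1+2E[X])$ if $X\ge0$. Both bounds are attained by the uniform distribution on $\{0,1,\dots,n\}$.
\end{exa}

Inequality (\ref{levy}) is a form of L\'evy's concentration-variance inequality (cf. \cite{BC,HT}). Concentration functions and densities of infinitely divisible distributions have been studied extensively up to multiplicative constants (cf. \cite{GS,HT}). Sharp bounds for long intervals have become available recently. Building on \cite{VT}, the papers \cite{FH,NW} proved the conjecture of Feige \cite{F} that
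\begin{equation}\label{feige}
P\{X_1+\cdots+X_n<n+1\}\ge e^{-1}
\end{equation}
for independent nonnegative $X_i$ with $E[X_i]\le1$. Ling \cite{L1} then proved the more general conjecture of Samuels. These results concern an interval that starts at $0$ and extends beyond the mean. To our knowledge, the sharp bound for intervals shorter than the mean has not been determined before.

Let $\I_+$ be the set of nonnegative infinitely divisible random variables, and define
$$
Q_{\I_+}(t):=\inf\{Q(X,1):\,X\in\I_+,\ E[X]=t\},\qquad H(t):=\int_0^t\frac{ds}{\lceil s\rceil}.
$$
Thus $H(n)=1+\frac12+\cdots+\frac1n$. In Section 2, we show that
$$
Q_{\I_+}(t)=e^{-H(t)}\quad\mbox{for all }t>0,
$$
and we identify the unique minimizer for $t\ge1$ (see Theorem \ref{main}). So Feige's constant is the first term of the sequence of sharp constants $e^{-1},e^{-3/2},e^{-11/6},\dots$. The same distributions remain extremal when the mean is replaced by the expectation of a continuous nondecreasing concave function (see Corollary \ref{order}). The constants are also asymptotically sharp for sums of independent nonnegative random variables with means at most one (see Corollary \ref{sums}).

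In Section 3, we find the flattest infinitely divisible density on $[0,\infty)^d$ with a given mean vector. It is a product of Dickman densities (see Theorem \ref{orthant}). In Section 4, we drop the assumption of nonnegativity. For vectors with an exponential moment, we bound $M(X)$ from below in terms of the cumulant generating function, with equality for normal and for Dickman distributions (see Theorem \ref{general}). Define
$$
c_d:=\inf_X\left(M(X)\sqrt{\det{\rm Cov}(X)}\right)^{1/d},
$$
where $X$ ranges over all infinitely divisible vectors in $\R^d$ with finite, nonsingular covariance. We deduce that $0.368<c_d\le e^{-\gamma}/\sqrt2$ for every $d$, and that $c_1$ governs the concentration of the class $\I_0$ at small scales (see Theorem \ref{cov}). We do not determine the exact value of $c_d$, nor that of the centered infimum considered in \cite{ZHS}.

Throughout, $\gamma$ is Euler's constant, $N_\lambda$ is a Poisson random variable with mean $\lambda$, and a hat denotes the Laplace transform. We will often delete jumps. Let $X$ have L\'evy measure $\nu$ and let $\nu(B)<\infty$. Then $X=X'+X''$ in distribution, where $X'$ is infinitely divisible and $X''$ is an independent compound Poisson variable with L\'evy measure $\nu|_B$. Hence
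\begin{equation}\label{delete}
Q(X,h)\ge e^{-\nu(B)}Q(X',h),\qquad M(X)\ge e^{-\nu(B)}M(X').
\end{equation}

\section{$Q_{\I_+}(t)=e^{-H(t)}$}

Let $X\in\I_+$ have drift $\beta\ge0$ and L\'evy measure $\nu$. Its canonical measure is $k(dy)=\beta\delta_0(dy)+y\nu(dy)$. This measure has total mass $E[X]$, and $L_X(z):=E[e^{-zX}]$ satisfies $-L_X'/L_X=\hat k$ (cf. \cite[Chapter III]{SH}).

For $t>0$, let $D_t$ be the sum of the independent random variables $jN_{\lambda_j}$, $j\ge1$, where
$$
\lambda_j=\frac1j\min\{1,(t-j+1)_+\}.
$$
Its canonical measure $k_t$ is the image of Lebesgue measure on $(0,t)$ under $s\mapsto\lceil s\rceil$. We have $E[D_t]=t$ and $P\{D_t=0\}=e^{-H(t)}$. For integer $t$, these variables are familiar from the study of random permutations \cite{ABT}.

\begin{thm}\label{main}
Let $X\in\I_+$ have finite positive mean, let $h>0$ and put $t=E[X]/h$. Then
$$
Q(X,h)\ge e^{-H(t)}.
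$$
Equality holds if $X$ has the distribution of $hD_t$. For $t\ge1$, this is the only case of equality.
\end{thm}

For $t\ge1$, the plan is to write the constant as an average of interval probabilities, with a weight that depends on $X$. The construction is in the spirit of de Bruijn's adjoint equation for the Dickman function \cite{dB}. A related Laplace transform argument, for a half-line, appears in \cite[Section 4.4]{L2}. The main point is that the weight is positive whenever $X$ is spread out enough to be a counterexample.

\medskip
\noindent Proof.\ \ By scaling, we may assume that $h=1$.

\medskip
\noindent{\it Step 1: The variable $D_t$, and the case $t<1$.} The probabilities $p_j=P\{D_t=j\}$ satisfy $jp_j=\sum_{i=1}^ji\lambda_ip_{j-i}$. Since $i\lambda_i\le1$, induction gives $p_j\le p_0$. Hence $Q(D_t,1)=e^{-H(t)}$.

Suppose that $t<1$. Take $N_\lambda$ independent of $X$, with $0<\lambda<1-t$. For every $n$, the variable $X+N_\lambda$ is a sum of $n$ i.i.d. nonnegative variables with mean $(t+\lambda)/n$. Choose $n$ with $(t+\lambda)(1+1/n)<1$. By (\ref{feige}),
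$$
e^{-\lambda}P\{X<1\}=P\{X+N_\lambda<1\}\ge e^{-1}.
$$
Letting $\lambda\uparrow1-t$, we get $Q(X,1)\ge e^{-t}=e^{-H(t)}$.

In the rest of the proof, we assume that
\begin{equation}\label{assume}
t\ge1,\qquad Q(X,1)\le e^{-H(t)}.
\end{equation}
It suffices to show that $X$ then has the distribution of $D_t$. Put
$$
n=\lfloor t\rfloor+1\ge2,\qquad\lambda=\frac{n-t}n,\qquad Y=X+nN_\lambda,
$$
with $N_\lambda$ independent of $X$. Then $E[Y]=n$ and $H(t)+\lambda=H(n)$. The function $F(s):=P\{s-1<Y\le s\}$ satisfies
\begin{equation}\label{Fbound}
F(s)=e^{-\lambda}P\{s-1<X\le s\}\le e^{-H(n)},\qquad0\le s<n.
\end{equation}
From now on, $\nu$ and $k$ are the L\'evy measure and the canonical measure of $Y$. Define
$$
\kappa=k-\sum_{j=1}^n\delta_j,\qquad\omega(z)=e^{-nz}\frac{L_{D_n}(z)}{L_Y(z)}.
$$
The signed measure $\kappa$ has total mass zero, $\omega(0)=1$, and
\begin{equation}\label{omega}
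-\frac{\omega'(z)}{\omega(z)}=n-\hat\kappa(z)=\int y(1-e^{-zy})\nu(dy)+\sum_{j=1}^ne^{-jz}.
\end{equation}

\noindent{\it Step 2: Decay of $\omega$.} Set
$$
a=\frac1{\sqrt6},\qquad c=ae^{H(n)},\qquad\alpha=c-\frac12.
$$
We need three elementary inequalities for these numbers, which are proved in Lemma \ref{elem} in the Appendix. The first is $1<c<n$.

For $b\in[a,c]$, let $v=\int_{(0,b)}y^2\nu(dy)$ and $\ell=\nu([b,\infty))$. The jumps of $X$ of size at least $b$ have total rate $\ell-\lambda$, and deleting them leaves a variable with variance $v$. By (\ref{levy}), (\ref{delete}) and (\ref{assume}), we get $1+12v\ge e^{2(H(n)-\ell)}$. Therefore
$$
v+b^2\ell\ge\frac{c^2e^{-2\ell}-a^2}2+b^2\ell\ge\frac{b^2-a^2}2+b^2\log\frac cb,
$$
where the second inequality follows by minimizing over $\ell\in\R$. This says that
\begin{equation}\label{dom}
\int\min\{y^2,b^2\}\,\nu(dy)\ge\int_a^c\min\{y^2,b^2\}\frac{dy}y.
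\end{equation}
Inequality (\ref{dom}) extends to $b>c$ by monotonicity. It extends to $0<b<a$ because $\min\{y^2,b^2\}\ge(b/a)^2\min\{y^2,a^2\}$, with equality for $y\ge a$.

Fix $z>0$ and let $g(y)=y(1-e^{-zy})$. The function
$$
\frac{g'(y)}{2y}=\frac{1-e^{-zy}}{2y}+\frac z2e^{-zy}
$$
decreases to zero, so it equals $\pi((y,\infty))$ for a positive measure $\pi$. Thus $g(y)=\int\min\{y^2,b^2\}\pi(db)$. We integrate (\ref{dom}) against $\pi$. By (\ref{omega}) and Lemma \ref{elem}(ii),
$$
-\frac{\omega'(z)}{\omega(z)}\ge\int_a^c(1-e^{-zy})dy+\sum_{j=1}^ne^{-jz}\ge\alpha.
$$
Hence $e^{\alpha z}\omega(z)$ is nonincreasing. In particular, $\omega(z)\le e^{-\alpha z}$.

\medskip
\noindent{\it Step 3: A positive weight.} For $0\le s<n$, define
$$
r(z,s)=1+z\int_{[n-s,\infty)}e^{-z(s+y-n)}\kappa(dy),\qquad W(s)=\int_0^\infty r(z,s)\omega(z)dz.
$$
Since $|r(z,s)|\le1+2nz$, Step 2 justifies the uses of Fubini's theorem below. Discarding the contribution of $k$, we obtain
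$$
r(z,s)\ge r_0(z):=1-z\sum_{i=0}^{n-1}e^{-iz}=1-\frac z{1-e^{-z}}(1-e^{-nz}).
$$
The function $r_0$ decreases from $1$ to $-\infty$. Let $z_0$ be its zero. By the monotonicity of $e^{\alpha z}\omega(z)$ and Lemma \ref{elem}(iii),
\begin{align}
W(s)&\ge e^{\alpha z_0}\omega(z_0)\int_0^\infty r_0(z)e^{-\alpha z}dz\nonumber\\
&=e^{\alpha z_0}\omega(z_0)\left(\frac1\alpha-\sum_{i=0}^{n-1}\frac1{(\alpha+i)^2}\right)>0.\label{Wpos}
\end{align}
Since $\kappa$ has total mass zero, we also have
\begin{align*}
\int_0^nr(z,s)ds&=n+\int\left(e^{-z(y-n)_+}-e^{-zy}\right)\kappa(dy)\\
&=n-\hat\kappa(z)-\int_{(n,\infty)}\left(1-e^{-z(y-n)}\right)k(dy).
\end{align*}
Then, by (\ref{omega}),
\begin{equation}\label{Wmass}
\int_0^nW(s)ds\le-\int_0^\infty\omega'(z)dz=1,
\end{equation}
with equality only if $k((n,\infty))=0$.

\medskip
\noindent{\it Step 4: An exact identity.} We claim that
\begin{equation}\label{identity}
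\int_0^nF(s)W(s)ds=e^{-H(n)}.
\end{equation}
We have $\hat F(z)=z^{-1}(1-e^{-z})L_Y(z)$, so $-\hat F'/\hat F=z^{-1}+\hat k-\sum_{j\ge1}e^{-jz}$. Since $F$ vanishes on $(-\infty,0)$, the uniqueness of Laplace transforms gives
\begin{equation}\label{conv}
uF(u)=\int_0^uF(s)ds+\int F(u-y)\kappa(dy)\quad\mbox{for a.e. }u\in(0,n).
\end{equation}
Let $G(z)=\int_0^ne^{z(n-s)}F(s)ds$. We multiply (\ref{conv}) by $e^{z(n-u)}$ and integrate over $(0,n)$. This yields
\begin{align*}
nG(z)-G'(z)&=\int_0^nF(s)\left[\frac{e^{z(n-s)}-1}z+\int_{[0,n-s)}e^{z(n-s-y)}\kappa(dy)\right]ds\\
&=\left(\frac1z+\hat\kappa(z)\right)G(z)-\frac1z\int_0^nF(s)r(z,s)ds.
\end{align*}
By (\ref{omega}), this is equivalent to
\begin{equation}\label{deriv}
\frac d{dz}\big(z\omega(z)G(z)\big)=\omega(z)\int_0^nF(s)r(z,s)ds.
\end{equation}
The function $z\omega(z)G(z)$ vanishes at $z=0$. Moreover,
$$
z\omega(z)G(z)=(1-e^{-z})L_{D_n}(z)-z\omega(z)\int_n^\infty e^{-z(s-n)}F(s)ds.
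$$
As $z\to\infty$, the first term tends to $P\{D_n=0\}=e^{-H(n)}$. The subtracted term lies between $0$ and $\omega(z)$, so it tends to zero. Integrating (\ref{deriv}) over $(0,\infty)$ proves (\ref{identity}).

\medskip
\noindent{\it Step 5: Conclusion.} Together, (\ref{Fbound}), (\ref{Wpos}), (\ref{Wmass}) and (\ref{identity}) force $F=e^{-H(n)}$ a.e. on $(0,n)$ and $k((n,\infty))=0$. Then (\ref{conv}) gives $\kappa([0,u])=0$ for a.e. $u\in(0,n)$. Thus $\kappa$ vanishes outside the point $n$. Since its total mass is zero, $\kappa=0$. The canonical measure of $X$ is therefore $\sum_{j=1}^n\delta_j-(n-t)\delta_n=k_t$. \eop

The extremal property of $D_t$ does not depend on measuring size by the mean. The next result needs no moment assumption. Its proof is in the Appendix.

\begin{cor}\label{order}
Let $t>0$, and let $X\in\I_+$ satisfy $Q(X,1)\le e^{-H(t)}$. Then $E[\varphi(X)]\ge E[\varphi(D_t)]$ for every continuous nondecreasing concave function $\varphi:[0,\infty)\to\R$.
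\end{cor}

Theorem \ref{main} also gives an asymptotic version of (\ref{feige}) for short intervals. We use a compactness argument like that of \cite[Theorem 2.1]{ZHS}.

\begin{cor}\label{sums}
Let $\mathcal S_n$ be the set of sums of $n$ independent nonnegative random variables with means at most $1$. For every $t>0$,
$$
\lim_{n\to\infty}\inf_{S\in\mathcal S_n}Q(S,n/t)=e^{-H(t)}.
$$
\end{cor}

\noindent Proof.\ \ Since $(n/t)D_t\in\mathcal S_n$, each infimum is at most $e^{-H(t)}$. Conversely, let $S_n\in\mathcal S_n$. The variables $tS_n/n$ are tight, and their summands form a null array. By Khintchine's theorem (cf. \cite[Theorem 9.3]{S}) and Fatou's lemma, every subsequential limit $X$ belongs to $\I_+$ and has $E[X]\le t$. As a supremum of probabilities of open intervals, $Q(\cdot,1)$ is lower semicontinuous under weak convergence. Since $Q(X,1)\ge e^{-H(t)}$, the result follows. \eop

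\section{Dickman distribution}

Let $D$ be a Dickman random variable, that is, the element of $\I_+$ whose canonical measure is Lebesgue measure on $(0,1)$. Its density equals $e^{-\gamma}$ on $(0,1)$ and is nonincreasing on $(0,\infty)$ (cf. \cite{ABT}). Thus
$$
E[D]=1,\qquad\Var(D)=\frac12,\qquad M(D)=e^{-\gamma}.
$$
Letting $h\downarrow0$ in Theorem \ref{main} gives $M(X)E[X]\ge e^{-\gamma}$. This inequality extends to vectors with dependent coordinates.

\begin{thm}\label{orthant}
Let $X=(X_1,\dots,X_d)$ be an infinitely divisible vector in $[0,\infty)^d$ with $m_i=E[X_i]\in(0,\infty)$. Then
$$
M(X)\ge\frac{e^{-\gamma d}}{m_1\cdots m_d}.
$$
Equality holds if and only if $X_1/m_1,\dots,X_d/m_d$ are independent copies of $D$.
\end{thm}

\noindent Proof.\ \ We may assume that all $m_i=1$ and that $X$ has a density $f$ with $M:=M(X)<\infty$. Write $x=(x_1,x')$. Let $p(x')$ be the density of $(X_2,\dots,X_d)$, with $p=1$ if $d=1$. Let $\beta$ and $\nu$ be the drift and the L\'evy measure of $X$. Then $k=\beta_1\delta_0+y_1\nu(dy)$ is a probability measure on $[0,\infty)^d$. Differentiating the Laplace transform of $X$ in its first variable gives
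\begin{equation}\label{bias}
x_1f(x)=(k*f)(x)\quad\mbox{a.e.}
\end{equation}

\noindent{\it Step 1: Adding large jumps.} For $b\ge1$, let $\tau_b$ be the measure $1_{\{s>b\}}ds/s$ on the first coordinate axis. Put
$$
\eta_b=\sum_{j\ge0}\frac{\tau_b^{*j}}{j!},\qquad g_b=f*\eta_b.
$$
(The density of $\eta_1-\delta_0$ is Buchstab's function.) The function $g_b$ is essentially bounded on every strip $\{x_1\le T\}$, and it equals $f$ on $\{x_1<b\}$. Since $s\eta_b=(s\tau_b)*\eta_b$, (\ref{bias}) gives
\begin{equation}\label{geq}
x_1g_b(x)=(k*g_b)(x)+\int_0^{(x_1-b)_+}g_b(s,x')ds\quad\mbox{a.e.}
\end{equation}
Let $b>1$, and suppose that $g_b\le M$ a.e. on $\{x_1\le jb\}$ for some $j\ge1$. Let $S$ be the essential supremum of $g_b$ on $\{x_1\le(j+1)b\}$. For $jb<x_1\le(j+1)b$, (\ref{geq}) yields $x_1g_b(x)\le S+(x_1-b)M$, and hence
$$
g_b(x)-M\le\frac{(S-M)_+}b.
$$
It follows that $S\le M$. By induction, $g_b\le M$ a.e. Letting $b\downarrow1$, we get $g_1\le M$ a.e. by monotone convergence.

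\medskip
\noindent{\it Step 2: The inequality.} For a.e. $x'$, the function $\Delta(s)=M-g_1(s,x')$ is nonnegative a.e. on $(0,\infty)$. We have
$$
\hat\eta_1(z)=\exp\left(\int_1^\infty e^{-zs}\frac{ds}s\right)\sim\frac{e^{-\gamma}}z,\qquad z\downarrow0.
$$
Therefore, as $z\downarrow0$,
\begin{equation}\label{limit}
0\le\frac{\hat\Delta(z)}{\hat\eta_1(z)}=\frac M{z\hat\eta_1(z)}-\int_0^\infty e^{-zs}f(s,x')ds\longrightarrow e^\gamma M-p(x').
\end{equation}
Thus $p\le e^\gamma M$ a.e., and induction on $d$ gives $M\ge e^{-\gamma d}$.

\medskip
\noindent{\it Step 3: Equality.} Independent Dickman coordinates clearly give equality. Conversely, suppose that $M=e^{-\gamma d}$. By Step 2 and induction on $d$, we have $p=e^\gamma M$ a.e. on $(0,1)^{d-1}$. Hence the limit in (\ref{limit}) is zero for a.e. $x'$ in this cube.

By (\ref{geq}) and $k*g_1\le M$, we have $s\Delta(s)\ge\int_0^{(s-1)_+}\Delta(u)du$. Thus $-\hat\Delta'\ge z^{-1}e^{-z}\hat\Delta$, while $-\hat\eta_1'=z^{-1}e^{-z}\hat\eta_1$. So $\hat\Delta/\hat\eta_1$ is nonincreasing. Being nonnegative with limit zero at the origin, it vanishes identically. Hence $f=g_1=M$ a.e. on $(0,1)^d$.

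Now (\ref{bias}) gives $k([0,x_1]\times\cdots\times[0,x_d])=x_1$ for a.e. $x\in(0,1)^d$. So $k$ is Lebesgue measure on the unit interval of the first axis. The analogue of (\ref{bias}) gives the same conclusion for every other coordinate. Therefore $X$ has the Laplace transform of $d$ independent copies of $D$. \eop

\section{Normal distribution and Dickman distribution}

\subsection{A common sharp inequality}

Let $X$ be an infinitely divisible vector in $\R^d$ with finite mean, Gaussian covariance $A$ and L\'evy measure $\nu$. Its centered cumulant generating function is
$$
K(z)=\log E\big[e^{z\cdot(X-E[X])}\big]=\frac12z\cdot Az+\int(e^{z\cdot y}-1-z\cdot y)\nu(dy).
$$
Define
$$
\Lambda(z)=\int_0^1K(uz)\frac{du}{u^2},\qquad\Lambda^*(x)=\sup_{z\in\R^d}\{x\cdot z-\Lambda(z)\}.
$$
We write $Z$ for a standard normal vector in $\R^d$ and $\phi$ for its density.

\begin{thm}\label{general}
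Let $X$ be an infinitely divisible vector in $\R^d$ such that $K$ is finite near the origin. Then
\begin{equation}\label{J}
\frac1{M(X)}\le\int_{\R^d}e^{-\Lambda^*(x)}dx.
\end{equation}
Equality holds if $X$ is an invertible affine image of a vector with independent coordinates, each of which is standard normal or Dickman.
\end{thm}

\noindent Proof.\ \ An invertible affine map multiplies both sides of (\ref{J}) by the same factor. In particular, we may assume that $E[X]=0$.

\medskip
\noindent{\it Step 1: Suppose that $A$ is nonsingular and $\nu=\sum_{i=1}^n\lambda_i\delta_{y_i}$.} We may take $A=I$. Then $X$ has a continuous density $f$. We will count the minimizers of a random convex function, in the manner of the Kac--Rice formula.

Let $\Pi_1,\dots,\Pi_n$ be independent Poisson processes of rate one, independent of $Z$, and put $\xi_i(s)=\Pi_i(\lambda_ie^s)-\lambda_i$ for $s\in\R$. The jump points of $\xi_i$ form a Poisson point process with intensity $\lambda_ie^sds$. For fixed $z$, comparison of moment generating functions shows that $Z+z+\sum_i\xi_i(z\cdot y_i)y_i$ has density $e^{z\cdot x-K(z)}f(x)$. Using left limits, set $T(z)=z+\sum_i\xi_i((z\cdot y_i)-)y_i$. Then, for all $z,w\in\R^d$,
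\begin{equation}\label{tilt}
E[\phi(T(z)+w)]=e^{-z\cdot w-K(z)}f(-w)\le M(X)e^{-z\cdot w-K(z)}.
\end{equation}

The random function
$$
z\longmapsto Z\cdot z+\frac{|z|^2}2+\sum_{i=1}^n\int_0^{z\cdot y_i}\xi_i(s)ds
$$
is convex and tends to infinity as $|z|\to\infty$. Let $z$ be its minimizer, and let $B$ be the set of $i$ such that $s_i:=z\cdot y_i$ is a jump point of $\xi_i$. Since zero is a subgradient at $z$,
\begin{equation}\label{cover}
-Z=T(z)+\sum_{i\in B}u_iy_i\quad\mbox{for some }u\in[0,1]^B.
\end{equation}
Almost surely, the vectors $y_i$, $i\in B$, are linearly independent. Indeed, a fixed linear relation among them would also hold among jump points of the independent processes $\xi_i$, and this has probability zero.

Now fix a set $B$ indexing linearly independent vectors, and let $v_B=\sqrt{\det(y_i\cdot y_j)_{i,j\in B}}$, with $v_\emptyset=1$. For $s\in\R^B$, let $\sigma_s$ be Lebesgue measure on the affine space $V_s=\{z:z\cdot y_i=s_i,\ i\in B\}$. It is a unit mass if $V_s$ is a point. The map $(z,u)\mapsto z+\sum_{i\in B}u_iy_i$ on $V_s\times[0,1]^B$ has Jacobian $v_B$, and $T(z)-z$ takes only countably many values. Hence, given the processes $\xi_i$, the probability that (\ref{cover}) holds for some $z\in V_s$ is at most
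$$
v_B\int_{V_s}\int_{[0,1]^B}\phi\Big(T(z)+\sum_{i\in B}u_iy_i\Big)du\,\sigma_s(dz).
$$

We sum this bound over all $B$ and all tuples $s$ of jump points, and take expectations. The Mecke formula (cf. \cite[Chapter 4]{LP}) replaces the sum over $s$ by an integral against the intensities, with each point $s_i$ added to its process. Adding these points does not change $T$ on $V_s$, because $T$ uses left limits. By (\ref{tilt}) and the coarea formula $\sigma_s(dz)\,ds=v_B\,dz$, we obtain
\begin{align*}
1&\le M(X)\int_{\R^d}e^{-K(z)}\sum_Bv_B^2\prod_{i\in B}\left(\lambda_i\int_0^1e^{(1-u)z\cdot y_i}du\right)dz\\
&=M(X)\int_{\R^d}e^{-K(z)}\det\left(I+\sum_{i=1}^n\lambda_iy_iy_i^{T}\int_0^1e^{uz\cdot y_i}du\right)dz,
\end{align*}
where the equality is the Cauchy--Binet formula. The last matrix equals $\int_0^1\nabla^2K(uz)du=\nabla^2\Lambda(z)$. Moreover,
\begin{equation}\label{legendre}
\Lambda^*(\nabla\Lambda(z))=z\cdot\nabla\Lambda(z)-\Lambda(z)=\int_0^1\frac d{du}\frac{K(uz)}u\,du=K(z).
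\end{equation}
The change of variables $x=\nabla\Lambda(z)$ now gives (\ref{J}).

\medskip
\noindent{\it Step 2: The general case.} Partition $\{1/n<|y|\le n\}$ into finitely many Borel sets of diameter at most $\theta_n<1/n$, where $\theta_n\nu(\{|y|>1/n\})\to0$. Move the $\nu$-mass of each set to its barycenter, and discard the rest of $\nu$. Let $X^{(n)}$ be the centered infinitely divisible vector with this L\'evy measure and Gaussian covariance $A$. Its characteristic function converges to that of $X$. By Jensen's inequality, its cumulant generating function is at most $K$.

Let $\varepsilon>0$, and take $Z$ independent of these vectors. By Fourier inversion, the density of $X^{(n)}+\sqrt\varepsilon Z$ converges uniformly to that of $X+\sqrt\varepsilon Z$. With $\Lambda_\varepsilon(z)=\Lambda(z)+\varepsilon|z|^2/2$, Step 1 gives
$$
\frac1{M(X)}\le\frac1{M(X+\sqrt\varepsilon Z)}\le\int_{\R^d}e^{-\Lambda_\varepsilon^*(x)}dx.
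$$
As $\varepsilon\downarrow0$, we have $\Lambda_\varepsilon^*\uparrow\Lambda^*$. Since $\Lambda_1$ is bounded near the origin, $\Lambda_1^*$ grows at least linearly. Dominated convergence yields (\ref{J}).

\medskip
\noindent{\it Step 3: Equality.} Both sides of (\ref{J}) factor over independent coordinates, so we may take $d=1$. For the standard normal distribution, $\Lambda(z)=z^2/2$ and both sides equal $\sqrt{2\pi}$.

For any nondegenerate $X$ with $K$ finite on $\R$, we have $\Lambda''(z)=K'(z)/z$. By (\ref{legendre}) and integration by parts,
$$
\int_\R e^{-\Lambda^*(x)}dx=\int_\R e^{-K(z)}\frac{K'(z)}zdz=\int_\R\frac{1-e^{-K(z)}}{z^2}dz.
$$
For $X=D$, put $R(z)=K(z)+z=\int_0^z(e^u-1)u^{-1}du$. The last integrand is the derivative of $(e^{-R(z)}-1)/z$. This function tends to $0$ as $z\to\infty$, and to $-e^\gamma$ as $z\to-\infty$. Hence the integral equals $e^\gamma=1/M(D)$. \eop

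\subsection{Distributions with given covariance}

The characteristic function of an infinitely divisible vector with identity covariance has modulus at least $e^{-|z|^2/2}$. By Plancherel's theorem, this gives $c_d\ge(4\pi)^{-1/2}\approx0.282$. For symmetric $X$ the characteristic function is positive, and Fourier inversion gives $M(X)\ge(2\pi)^{-d/2}$. So the normal density is the flattest one in the symmetric case. Without symmetry this is false, although by less than eight percent per coordinate.

\begin{thm}\label{cov}
For every $d\ge1$, we have
$$
e^{-1}<0.368<c_d\le\frac{e^{-\gamma}}{\sqrt2}\approx0.39701<\frac1{\sqrt{2\pi}}\approx0.39894.
$$
Moreover,
\begin{equation}\label{small}
\lim_{\varepsilon\downarrow0}\frac1\varepsilon\inf_{X\in\I_0}Q\left(X,\varepsilon\sqrt{\Var(X)}\right)=c_1.
\end{equation}
\end{thm}

\noindent Proof.\ \ The upper bound is given by $d$ independent copies of $D$.

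\medskip
\noindent{\it Step 1: The lower bound.} We may assume that ${\rm Cov}(X)=I$ and $M(X)<\infty$. Then ${\rm tr}\,A+\int|y|^2\nu(dy)=d$. Delete the jumps with $|y|^2>2$. Their total rate $\ell$ is at most $\frac12\int_{\{|y|^2>2\}}|y|^2\nu(dy)$. Let $\Lambda$ be associated with the remaining vector, and put $J=\int e^{-\Lambda^*(x)}dx$. By (\ref{delete}) and Theorem \ref{general}, we have $0<J<\infty$ and $1/M(X)\le e^\ell J$.

We bound $J$ by a functional form of Urysohn's inequality (cf. \cite{KM}), which we derive from Talagrand's inequality \cite{T}. The latter says that a vector $Y$ with density $p$ can be coupled with $Z$ so that $E|Y-Z|^2\le2E[\log(p(Y)/\phi(Y))]$. Take $s>0$ and $p(x)=s^{-d}J^{-1}e^{-\Lambda^*(x/s)}$. All terms are finite, since $\Lambda^*$ is nonnegative and grows at least linearly. Expanding the square, we get
\begin{align*}
\log J&\le\frac d2\log\frac{2\pi}{s^2}-\frac d2+E[Y\cdot Z-\Lambda^*(Y/s)]\\
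&\le\frac d2\log\frac{2\pi}{s^2}-\frac d2+E[\Lambda(sZ)].
\end{align*}
By the definition of $\Lambda$,
$$
E[\Lambda(sZ)]=\frac{s^2}2{\rm tr}\,A+\sum_{j=1}^\infty\frac{s^{2j}}{j!(2j-1)}\int_{\{|y|^2\le2\}}\left(\frac{|y|^2}2\right)^j\nu(dy).
$$
Choose $s^2=0.853$. From $j=4$ on, consecutive coefficients have ratio less than $1/5$. Hence
$$
\sum_{j=1}^\infty\frac{s^{2j}}{j!(2j-1)}<0.853+0.1213+0.0207+\frac54\cdot0.0032<1.
$$
It follows that $\ell+E[\Lambda(sZ)]\le d/2$. Therefore
$$
M(X)^{1/d}\ge\sqrt{\frac{0.853}{2\pi}}>0.3684.
$$

\noindent{\it Step 2: Small scales.} Since $Q(X,h)\le hM(X)$, the upper limit in (\ref{small}) is at most $c_1$. Let $c$ be the lower limit. Choose $\varepsilon_n\downarrow0$ and $X_n\in\I_0$ with mean $0$ and variance $1$ such that $Q(X_n,\varepsilon_n)/\varepsilon_n\to c$. Along a subsequence, $X_n$ converges in distribution to an infinitely divisible $X$ with $\Var(X)\le1$ (cf. \cite[Lemma 7.8]{S}). For every bounded open interval $B$,
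$$
P\{X\in B\}\le\liminf_{n\to\infty}\left\lceil\frac{|B|}{\varepsilon_n}\right\rceil Q(X_n,\varepsilon_n)=c|B|.
$$
Thus $M(X)\le c$. In particular, $X\in\I_0$ and $c_1\le M(X)\sqrt{\Var(X)}\le c$. \eop

We conjecture that $c_1=e^{-\gamma}/\sqrt2$. Theorem \ref{orthant} proves the corresponding inequality for those $X\in\I_+\cap\I_0$ with $\Var(X)\ge(E[X])^2/2$. We have no proof in general.

\section{Appendix}

\subsection{Elementary inequalities for Section 2}

\begin{lem}\label{elem}
Let $n\ge2$ be an integer, $a=1/\sqrt6$, $c=ae^{H(n)}$ and $\alpha=c-\frac12$. Then

\smallskip
\noindent{\rm(i)} $0.6(n+1)<c<n$;

\smallskip
\noindent{\rm(ii)} $\int_a^c(1-e^{-zy})dy+\sum_{j=1}^ne^{-jz}\ge\alpha$ for all $z>0$;

\smallskip
\noindent{\rm(iii)} $\sum_{i=0}^{n-1}(\alpha+i)^{-2}<\alpha^{-1}$.
\end{lem}

\noindent Proof.\ \ (i) For $n=2$, we have $c=e^{3/2}/\sqrt6\in(1.829,1.830)$. The general case follows because $H(n)-\log n$ decreases and $H(n)-\log(n+1)$ increases.

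\medskip
\noindent(ii) Since $a<\frac12<c<n$, the left side minus $\alpha$ is at least
$$
\int_a^{1/2}(1-e^{-zy})dy-\left(\int_{1/2}^{n+1/2}e^{-zy}dy-\sum_{j=1}^ne^{-jz}\right).
$$
By $1-e^{-u}\ge ue^{-u}$, the first integral is at least $ze^{-z/2}\int_a^{1/2}y\,dy=ze^{-z/2}/24$. The expression in parentheses equals
$$
\left(\frac{\sinh(z/2)}{z/2}-1\right)\sum_{j=1}^ne^{-jz}\le\frac{e^{-z/2}}z\left(1-\frac{z/2}{\sinh(z/2)}\right)\le\frac{ze^{-z/2}}{24}.
$$
Here we extended the sum to all $j\ge1$, and then used $u/\sinh u\ge e^{-u^2/6}\ge1-u^2/6$.

\medskip
\noindent(iii) For $n=2$, the claim is equivalent to $\alpha^3-\alpha-1>0$, which holds because $\alpha>1.329$. For $n\ge3$, the convexity of $x^{-2}$ gives
$$
\sum_{i=0}^{n-1}\frac1{(\alpha+i)^2}\le\int_{c-1}^{c-1+n}\frac{dx}{x^2}=\frac n{(c-1)(c-1+n)}.
$$
The right side is less than $1/\alpha$ if and only if $2(c-1)^2>n$. By (i), we have $c-1>0.6n-0.4\ge7n/15$. Hence $2(c-1)^2>98n^2/225>n$. \eop

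\subsection{Proof of Corollary \ref{order}}

Let $k$ and $\nu$ be the canonical measure and the L\'evy measure of $X$. Fix $b>0$, and put $m=k([0,b))$ and $\ell=\nu([b,\infty))$. Deleting the jumps of size at least $b$ leaves a variable with mean $m$. By (\ref{delete}) and Theorem \ref{main}, we get $H(m)+\ell\ge H(t)$. If $m<t$, this says that $\ell\ge\int_m^tds/\lceil s\rceil$. Whether or not $m<t$, it follows that
\begin{equation}\label{kdom}
\int\min\Big\{1,\frac by\Big\}k(dy)=m+b\ell\ge\int_0^t\min\Big\{1,\frac b{\lceil s\rceil}\Big\}ds=\int\min\Big\{1,\frac by\Big\}k_t(dy).
\end{equation}

Up to an additive constant, $\varphi$ is a positive mixture of the functions $\min\{x,b\}$, $0<b\le\infty$. By monotone convergence and uniform approximation, we may therefore assume that $\varphi$ is smooth and eventually constant. Let $\xi$ and $\zeta$ be independent subordinators such that $\xi_1$ and $\zeta_1$ have the distributions of $X$ and $D_t$. For $0\le u\le1$, put $g_u(x)=E[\varphi(x+\xi_u+\zeta_{1-u})]$. This function is concave and eventually constant, so
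$$
g_u(y)-g_u(0)=\int_0^\infty\min\{y,b\}\,(-g_u''(b))\,db.
$$
Applying the generators of $\xi$ and $\zeta$ and then (\ref{kdom}), we obtain
$$
\frac d{du}g_u(0)=\int_0^\infty(-g_u''(b))\int\min\Big\{1,\frac by\Big\}(k-k_t)(dy)\,db\ge0.
$$
Hence $E[\varphi(X)]=g_1(0)\ge g_0(0)=E[\varphi(D_t)]$. \eop

\end{document}
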